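\documentclass[a4paper,11pt]{article}
\usepackage{jheppub}
\usepackage{amsthm}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kbar}{\overline{\mathcal{K}}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\boldmath Saturation of operator Krylov complexity in random matrix theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\abstract{
The Krylov complexity of an operator in a chaotic system is often said to saturate at half the Krylov dimension $K$, and lower values have been attributed to a lack of level repulsion. We determine the saturation value in Random Matrix Theory and find that neither statement holds there. Take an $N\times N$ Hamiltonian from the Gaussian Unitary Ensemble and a traceless operator with $\|O\|^2\ll\tr O^2$. As $N\to\infty$ we prove: (1) At infinite temperature the long-time average of the complexity is $(c_*+o(1))K$, where $c_*$ is given by an extremal problem for band-limited functions on a Poisson process and $1/3\le c_*<0.479$. No fixed traceless operator saturates higher at leading order. (2) At any fixed temperature the complexity grows with a single explicit velocity for all $1\ll t\ll N^2$, and follows a deterministic curve for $t\sim N^2$. (3) None of these limits changes if the eigenvalues are replaced by independent ones with the same density, so the ramp of the spectral form factor has no effect at leading order. In a wider class of ensembles, with matrix elements whose law does not depend on energy, we show that fluctuations of the matrix elements strictly lower the infinite-temperature saturation value. It equals $K/2$ at leading order only if their moduli are asymptotically constant.}

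\begin{document}
\maketitle
\flushbottom

\section{Introduction}
\label{sec:intro}
Krylov complexity $\K(t)$~\cite{Parker} is the mean position of a Heisenberg operator $O(t)$ along the chain obtained by orthonormalizing $O,[H,O],[H,[H,O]],\dots$. For a generic system with $N$ levels the chain has $K=N^2-N+1$ sites. The complexity can therefore keep growing long after scrambling, and its late-time behaviour is used as a probe of chaos and of black hole interiors~\cite{Barbon,RSSS1,Kar}.

\paragraph{Behaviour of Krylov complexity after scrambling.} The usual picture of a chaotic system has two late stages.
\begin{itemize}
\item[1.] \textit{Linear stage.} The Lanczos coefficients are nearly constant and $\K(t)\approx vt$.
\item[2.] \textit{Saturation stage.} The operator spreads evenly over the chain, so that the long-time average $\Kbar$ is $K/2$~\cite{RSSS1,Tang,Das}.
\end{itemize}
Interacting integrable systems saturate lower. This was explained in~\cite{RSSS2} by Poisson level statistics, which should make the Lanczos coefficients more disordered and partly localize the operator.

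\paragraph{Motivation of our work.} Tang~\cite{Tang} proposed the Gaussian Unitary Ensemble (GUE) with a fixed traceless operator as the model of complexity after scrambling. That paper computes the moments at $N=\infty$, which describes the start of the linear stage. It leaves finite $N$ open, takes the value $K/2$ from earlier work, and suggests that the dip, ramp and plateau of the spectral form factor may show up in $\K(t)$. We answer these questions at leading order. This requires control of the Krylov basis at index $n\sim N^2$, where it resolves individual energy differences and cannot be computed from averaged moments.

\paragraph{Main results and structure of the paper.} Call a sequence of operators \emph{spread out} if $\|O\|^2/\tr O^2\to0$, where $\|O\|$ is the operator norm. Pauli strings are an example. All limits in our theorems are in probability as $N\to\infty$.

\begin{theorem}
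\label{thm:gue}
Let $H$ be an $N\times N$ GUE matrix with density proportional to $e^{-2N\tr H^2}$. Let $O=O_N$ be deterministic, nonzero, traceless and Hermitian.
\begin{itemize}
\item[(a)] There is a constant $c_*$, with
\begin{equation}
\frac13\le c_*\le\frac12-\frac{\pi}{128+6\pi}<0.479,
\label{eq:bounds}
\end{equation}
such that $\Kbar/K\le c_*+o(1)$ at infinite temperature. Moreover $\Kbar/K\to c_*$ if and only if $O$ is spread out.
\item[(b)] Let $O$ be spread out and fix the inverse temperature $\beta\ge0$. Then $\K(t)/t\to v_\beta$ whenever $1\ll t\ll N^2$. Also $\K(\tau K)/K\to\mC_\beta(\tau)$ locally uniformly in $\tau$, and $\Kbar/K\to\mC_\beta(\infty)$. The limits are deterministic and do not depend on $O$.
\item[(c)] Both statements hold with the same $c_*$, $v_\beta$ and $\mC_\beta$ if the eigenvalues of $H$ are replaced by independent samples from the semicircle law, with the eigenvectors unchanged.
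\end{itemize}
\end{theorem}

In section~\ref{sec:review} we express $\K(t)$ through projections onto polynomials.

In section~\ref{sec:limit} we prove a limit theorem for a class of ensembles, with formulas for the velocity, the curve and the saturation value. Neighbouring frequencies $E_a-E_b$ come from unrelated pairs of levels, so they form a Poisson process whether or not the levels repel. We show that on this scale the Krylov projections become projections onto band-limited functions sampled on that process.

In section~\ref{sec:value} we study the saturation value. Frequencies of large weight are exhausted early in the Krylov chain, and they also carry more of the operator. A concavity argument turns this into a strict inequality, and we then deduce theorem~\ref{thm:gue}. Section~\ref{sec:remarks} contains remarks and section~\ref{sec:conclusion} concludes.

\paragraph{Related works.} The closest work is~\cite{RSSS3}. Its authors showed that an operator with constant matrix elements saturates at $K/2$ for any spectrum. They also found numerically, at $N=126$, that random matrices saturate below $K/2$, at values that depend on the operator and on time reversal. We prove that such a deficit survives as $N\to\infty$ and identify it. For the complexity of \emph{states}, level statistics do affect the late-time curve~\cite{Erdmenger,BMW}. The formula for $v$ is known for an infinite chain with a smooth spectral function~\cite{Alfinito,Chakraborty,Qu}. What we add to it is its validity at finite $N$ for all $1\ll t\ll N^2$.

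Several ingredients have precedents. Poisson statistics of GUE energy differences were argued for and observed numerically in~\cite{Naves}, and an analogue for tensor products of independent unitary matrices was proved in~\cite{Tkocz}. The density $\lambda_x$ below is the constrained equilibrium measure of Rakhmanov~\cite{Rakhmanov}, written as a mixture of arcsine laws as in~\cite{KVA}. The corresponding Lanczos descent was obtained in~\cite{Loc}. Local limits of polynomial projections are known for regularly spaced nodes~\cite{BKMM}, and their relation to entire functions of exponential type is developed in~\cite{Lubinsky,ELS}. Trial polynomials that vanish on the outer nodes were used to bound state complexity in~\cite{Lucas}. Lemma~\ref{lem:density} is a density count in the spirit of Landau~\cite{Landau}, proved by the polar decomposition argument familiar from von Neumann dimension~\cite{Luck}.

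\section{Review of Krylov complexity}
\label{sec:review}
We use the inner product $(A|B)=\tr[e^{-\beta H/2}A^\dagger e^{-\beta H/2}B]$. Let $E_a$ be the levels and $O_{ab}$ the matrix elements in the energy basis. The spectral measure of $O$ for the Liouvillian $\mL=[H,\cdot\,]$ is
\begin{equation}
\sum_{a,b}e^{-\beta(E_a+E_b)/2}|O_{ab}|^2\,\delta_{E_a-E_b}\ \propto\ \mu_N=\frac1K\sum_{j=1}^Kw_j\,\delta_{\omega_j},
\label{eq:measure}
\end{equation}
with distinct frequencies $\omega_j$ and weights $w_j>0$. Let $M$ be the total mass of $\mu_N$. The Krylov space can be identified with $\mathbb C^K$, with standard basis $e_j$, so that $\mL e_j=\omega_je_j$ and the normalized operator $O(t)$ is the vector
\begin{equation}
\psi(t)_j=\sqrt{w_j/(KM)}\;e^{i\omega_jt}.
\end{equation}

The first $n$ Krylov vectors $O_0,\dots,O_{n-1}$ span the vectors $(\sqrt{w_j}\,p(\omega_j))_j$ with $p$ a polynomial of degree less than $n$. Let $P_n$ be the orthogonal projection onto this span. The position operator, defined by $\hat nO_n=nO_n$, equals $\sum_{n=1}^K(1-P_n)$. The complexity and its infinite-time average are therefore
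\begin{equation}
\K(t)=\sum_{n=1}^K\|(1-P_n)\psi(t)\|^2,\qquad
\Kbar=\frac1{KM}\sum_{n=1}^K\sum_{j=1}^Kw_j\big(1-P_n(j,j)\big).
\label{eq:K}
\end{equation}
For equal weights, $\tr P_n=n$ gives $\Kbar=(K-1)/2$.

We need an elementary speed limit. Since $\mu_N$ is even, $\mL$ is tridiagonal in the Krylov basis with zero diagonal. Hence $i[\hat n,\mL]=i^{\hat n}\mL\,i^{-\hat n}$, and the time derivative of $e^{-i\mL t}\hat ne^{i\mL t}$ has norm $\|\mL\|$. Together with $\hat n\psi(0)=0$ this gives
\begin{equation}
|\K'(t)|\le\|\mL\|,\qquad \|(1-P_n)\psi(t)\|\le\frac{\|\hat n\psi(t)\|}{n}\le\frac{\|\mL\|\,|t|}{n}.
\label{eq:speed}
\end{equation}

By~\eqref{eq:speed} it will be enough to study time averages. For $\chi\in C_c^\infty(\R)$ put $\gamma(y)=\int\chi(\tau)e^{i\tau y}d\tau$. For any time scale $T$,
\begin{equation}
M\int\chi(\tau)\,\|P_n\psi(\tau T)\|^2d\tau=\frac1K\sum_{i,j}\sqrt{w_iw_j}\,P_n(j,i)\,\gamma\big(T(\omega_i-\omega_j)\big).
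\label{eq:smear}
\end{equation}

\section{Large $N$ limit of K-complexity at late times}
\label{sec:limit}
\subsection{The ensembles and the limit theorem}
\label{sec:ensembles}
Let $Z$ be a random point of the unit disc whose density is rotation invariant, bounded, and continuous and positive in the open disc. Our density of states $\rho$ is the density of $\operatorname{Re}Z$. The uniform distribution on the disc gives the semicircle. We make two assumptions, in which $N$ may run along any subsequence.
\begin{itemize}
\item[(A1)] \textit{Levels.} The levels are labelled in random order, and $\max_a|E_a|\le1+o(1)$ in probability. For each $k$, the joint density $\rho^N_k$ of $E_1,\dots,E_k$ is bounded uniformly in $N$. It converges to $\prod_l\rho(E_l)$, locally uniformly on the set of $k$-tuples of distinct points of $(-1,1)$.
\item[(A2)] \textit{Matrix elements.} $\mu_N=K^{-1}\sum_{a,b}F(E_a,E_b)\,\xi_{ab}\,\delta_{E_a-E_b}$. The envelope $F$ is a fixed continuous, positive, symmetric function with $\iint F\rho\rho=1$. The array $\xi_{ab}=\xi_{ba}>0$ is independent of the levels, its law is invariant under relabelling, and its fourth moments are bounded uniformly in $N$. For each $k$, $(\xi_{12},\xi_{34},\dots,\xi_{2k-1,2k})$ converges in law to $k$ independent copies of a variable $\xi>0$ with $\E\xi=1$.
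\end{itemize}
Under these assumptions $K=N^2-N+1$ almost surely. The envelope contains the Boltzmann factor in~\eqref{eq:measure} and any smooth energy dependence of the matrix elements.

Assumption (A1) allows very different statistics on the scale of the level spacing. It clearly holds for independent levels. It also holds for the rigid spectrum obtained by cutting $[-1,1]$ into $N$ intervals of equal $\rho$-mass and placing one level independently in each, with density proportional to $\rho$. We check it for GUE in section~\ref{sec:gue}.

\paragraph{Macroscopic data.} For $|\omega|<2$, the density of frequencies and the spectral function are
\begin{equation}
\sigma(\omega)=\int\rho(E)\rho(E-\omega)\,dE,\qquad m(\omega)=\int F(E,E-\omega)\rho(E)\rho(E-\omega)\,dE.
\end{equation}
Both are bounded, continuous and positive on $(-2,2)$, and we extend them by zero. Let $q_\omega$ be the law of $F(E,E-\omega)\xi$, where $E$ is independent of $\xi$ and has density $\rho(E)\rho(E-\omega)/\sigma(\omega)$. Its mean is $m(\omega)/\sigma(\omega)$.

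Let $R=|Z-Z'|$ be the distance between two independent copies of $Z$, and define $r(x)$ by $\mathbb P(R>r(x))=x$ for $0<x<1$. Let $A_s(\omega)=\mathbf 1_{|\omega|<s}/(\pi\sqrt{s^2-\omega^2})$ be the arcsine density. Since $Z-Z'$ is rotation invariant, $\sigma(\omega)=\E A_R(\omega)$. Put
\begin{equation}
\lambda_x(\omega)=\E\big[A_R(\omega)\mathbf 1_{R>r(x)}\big],\qquad \nu_x(\omega)=\frac{\lambda_x(\omega)}{\sigma(\omega)},\qquad\text{so that}\quad\int\sigma\nu_x\,d\omega=x.
\label{eq:nu}
\end{equation}
We have $0<\nu_x(\omega)<1$ for $|\omega|<r(x)$, and $\nu_x(\omega)=1$ otherwise. This number will be the fraction of the frequencies near $\omega$ that the first $xK$ Krylov vectors have used up.

\paragraph{Microscopic data.} Take a Poisson process of intensity $s$ on $\R$ and add a point at the origin. Label the points $\dots<y_{-1}<y_0=0<y_1<\dots$ and give them independent positive weights $w_i$ with a law $q$ of finite mean. Let $\mD_a$ be the space of functions $f(y)=\int\hat f(\tau)e^{i\tau y}d\tau$ with $\hat f\in C_c^\infty((-a,a))$. For $0<\nu\le1$, let $\Pi_\nu$ be the orthogonal projection in $\ell^2(\mathbb Z)$ onto the closure of
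\begin{equation}
\big\{(\sqrt{w_i}\,f(y_i))_{i\in\mathbb Z}:\ f\in\mD_{\pi\nu s}\big\}.
\end{equation}
Define
\begin{equation}
\Lambda=\inf\Big\{\sum_{i\ne0}w_i|f(y_i)|^2:\ f\in\mD_{\pi\nu s},\ f(0)=1\Big\},\qquad h_q(\nu)=\E\,\frac{w_0\Lambda}{w_0+\Lambda}.
\label{eq:h}
\end{equation}
By scaling, $h_q(\nu)$ does not depend on $s$. Finally, let $\Q$ be the law obtained by drawing $\omega$ with density $\sigma$ and then this weighted process with $s=\sigma(\omega)$ and $q=q_\omega$.

\begin{theorem}
\label{thm:limit}
Assume (A1) and (A2).
\begin{itemize}
\item[(a)] For any deterministic times $t=t_N$ with $t\to\infty$ and $t/N^2\to0$,
\begin{equation}
\frac{\K(t)}{t}\to v=\int\sqrt{4-\omega^2}\;m(\omega)\,d\omega.
\end{equation}
\item[(b)] The saturation value satisfies
\begin{equation}
\frac{\Kbar}{K}\to c=\int_0^1dx\int_{-2}^2d\omega\;\sigma(\omega)\,h_{q_\omega}\big(\nu_x(\omega)\big).
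\label{eq:c}
\end{equation}
\item[(c)] $\K(\tau K)/K$ converges locally uniformly to a deterministic Lipschitz function $\mC(\tau)$ with $\mC(\infty)=c$. It is determined by the following identity, for all $\chi\in C_c^\infty(\R)$:
\begin{equation}
\int\chi(\tau)\big(c-\mC(\tau)\big)d\tau=\int_0^1dx\;\E_{\Q}\sum_{i\ne0}\sqrt{w_0w_i}\;\Pi_{\nu_x(\omega)}(0,i)\,\gamma(y_i).
\label{eq:curve}
\end{equation}
\end{itemize}
In particular $v$, $c$ and $\mC$ depend only on $\rho$, $F$ and the law of $\xi$.
\end{theorem}

The rest of this section proves the theorem. We use the Mecke formula~\cite{Last}. It states that the expected sum of a function over the points of a Poisson process is the integral, against the intensity, of its expectation with a point added at that place. The letter $C$ denotes constants independent of $N$.

\subsection{Local statistics of the frequencies}
The spectrum seen from the $j$th frequency is
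\begin{equation}
X^j=\Big(\omega_j,\ \big\{(K(\omega_i-\omega_j),w_i)\big\}_{i=1}^K\Big).
\end{equation}
Configurations carry the vague topology of counting measures on $\R\times[0,\infty]$. For a given sample, let $\Q_N$ be the law of $X^j$ with $j$ chosen uniformly.

\begin{lemma}
\label{lem:poisson}
Assume (A1) and (A2).
\begin{itemize}
\item[(i)] $\Q_N\to\Q$ weakly, in probability.
\item[(ii)] The variables $\displaystyle\Gamma_N=\frac1K\sum_{i,j}\frac{(1+w_i)(1+w_j)}{1+K^2(\omega_i-\omega_j)^2}$ are tight.
\item[(iii)] If $1\ll L\ll K$, then $m_N(\omega)=L\,\mu_N([\omega,\omega+1/L))$ converges to $m$ in $L^2(\R)$, in probability.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $\epsilon_N\to0$ such that all $|E_a|\le1+\epsilon_N$ with probability tending to one. We may delete every pair that contains a level outside this range.

A list of $k$ ordered pairs $(a,b)$ with $a\ne b$ forms a multigraph with $p$ vertices and $g$ components, where $p\ge2g$. Ask that each of its differences $E_a-E_b$ lie in a prescribed interval of length $\ell$. Integrating the bounded density $\rho_p^N$ along a spanning forest, we find that this has probability $O(\ell^{p-g})$. The expected number of such lists of a given shape is thus
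\begin{equation}
O(N^p\ell^{\,p-g}).
\label{eq:graph}
\end{equation}

(i) For $\ell=O(1/K)$ this bound is $O(N^{2g-p})=O(1)$. So the number of frequencies in such an interval has bounded moments of every order, uniformly in its position.

Fix $\omega,\omega'\in(-2,2)$ with $0,\pm\omega,\pm\omega'$ all distinct. Magnify the weighted spectrum by $K$ around $\omega$ and around $\omega'$, and consider the joint factorial moments of the two processes. Only lists with $p=2g$ contribute in the limit. The pairs $(a,b)$ and $(b,a)$ cannot both occur, so these lists consist of $k$ disjoint pairs. For test functions $\phi_l\in C_c(\R\times[0,\infty])$ attached to centres $\omega_{(l)}\in\{\omega,\omega'\}$, they contribute
\begin{equation}
\frac{N!}{(N-2k)!\,K^k}\int\rho^N_{2k}(E_1,E_1',\dots,E_k,E_k')\;\E\prod_{l=1}^k\phi_l\big(y_l,F(E_l,E_l')\xi_{2l-1,2l}\big)\prod_ldE_l\,dy_l,
\label{eq:factorial}
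\end{equation}
where $E_l'=E_l-\omega_{(l)}-y_l/K$ and $|E_l|,|E_l'|\le1+\epsilon_N$. By bounded convergence this tends to $\prod_l\sigma(\omega_{(l)})\int\phi_l\,dy\,dq_{\omega_{(l)}}$. By the method of moments, the two processes converge to independent weighted Poisson processes.

Now let $\Phi$ be a bounded continuous function of $X^j$ that vanishes unless $\omega_j$ lies in a compact subset of $(-2,2)\setminus\{0\}$. Take $\phi\in C_c(\R)$ with $\int\phi=1$. Then
\begin{equation}
\E_{\Q_N}\Phi=\int Y_N(\omega)\,d\omega,\qquad Y_N(\omega)=\sum_j\phi\big(K(\omega_j-\omega)\big)\Phi(X^j).
\end{equation}
The $Y_N(\omega)$ have bounded moments. For almost every $(\omega,\omega')$, the pair $Y_N(\omega),Y_N(\omega')$ converges in law to an independent pair. By the Mecke formula the limiting mean of $Y_N(\omega)$ is $\sigma(\omega)\E_\Q[\Phi\,|\,\omega]$. So the mean of $\E_{\Q_N}\Phi$ tends to $\E_\Q\Phi$ and its variance tends to zero. As $\Q$ gives full mass to $0<|\omega|<2$, this proves (i).

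(ii) Given the levels, the weights of nonzero frequencies have bounded second moments. For two different off-diagonal pairs, $\omega_i-\omega_j$ is a nontrivial integer combination of at most four levels, so it has a bounded density. Each such term of the sum has mean $O(1/K)$, and each term with $i=j$ has mean $O(1)$. The weight $w_*$ of the zero frequency has conditional second moment $O(N^2)$, and its terms have total mean $O(K)$. Hence $\E\Gamma_N=O(1)$.

(iii) The zero frequency contributes to $m_N$ a function of squared norm $Lw_*^2/K^2$, whose mean is $O(L/K)$. Remove it. The computation~\eqref{eq:factorial}, with intervals of length $1/L$, gives $\E m_N(\omega)\to m(\omega)$, and shows that disjoint pairs contribute $m(\omega)^2+o(1)$ to $\E m_N(\omega)^2$. Here the fourth moments ensure that $\E\xi_{12}$ and $\E\xi_{12}\xi_{34}$ tend to one. By~\eqref{eq:graph}, overlapping pairs contribute $(L/K)^2O(N^3L^{-2}+N^2L^{-1})=o(1)$. All these terms are uniformly bounded and vanish for $|\omega|>3$. Therefore $\E\|m_N-m\|_2^2\to0$.
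\end{proof}

\subsection{Band-limited functions on a Poisson process}
\begin{lemma}
\label{lem:density}
For $0<\nu\le1$,
\begin{equation}
\Pi_\nu(0,0)=\frac{w_0}{w_0+\Lambda},\qquad \E\Lambda\le\frac{\E w_0}{\nu},\qquad \E\,\Pi_\nu(0,0)=\nu.
\end{equation}
\end{lemma}

\begin{proof}
Put $a=\pi\nu s$. The entry $\Pi_\nu(0,0)=\|\Pi_\nu e_0\|^2$ is the supremum of $w_0|f(0)|^2/\sum_iw_i|f(y_i)|^2$ over $\mD_a$. This gives the first identity. Next, the Mecke formula gives $\E\Lambda\le s\,\E w_0\,\|f\|_2^2$ for each $f\in\mD_a$ with $f(0)=1$. The infimum of $\|f\|_2^2$ is $\pi/a$, which gives the inequality.

For the last identity we may assume $\nu<1$, since $\Pi_\nu$ increases with $\nu$. Consider the stationary process, without the added point. Let $PW_a$ be the closure of $\mD_a$ in $L^2(\R)$, and define $Sf=(\sqrt{w_i}f(y_i))_i$ on $\mD_a$. Norm convergence in $PW_a$ implies pointwise convergence, so $S$ is closable and its closure $\bar S$ acts by the same formula.

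The closure is almost surely injective. Indeed, a nonzero $f\in PW_a$ is entire with $|f(z)|\le Ce^{a|\operatorname{Im}z|}$. By Jensen's formula, the number $n_f(t)$ of its zeros in $|z|\le t$ satisfies $\int_1^Yn_f(t)\,dt/t\le2aY/\pi+O(1)$. If $f$ vanished at all the points, this integral would be at least $(2s+o(1))Y$. That is impossible, because $s>a/\pi$.

In the polar decomposition $\bar S=U|\bar S|$, the factor $U$ is therefore an isometry of $PW_a$ onto the closure of the range. Put $u_i=U^*e_i\in PW_a$. With the reproducing kernel $k(y)=\sin(ay)/(\pi y)$ we have
\begin{equation}
\int|u_i(y)|^2dy=\Pi_\nu(i,i),\qquad\sum_i|u_i(0)|^2=\|Uk\|^2=\frac a\pi.
\end{equation}
The $u_i$ depend measurably on the process: the projection onto the graph of $\bar S$ is obtained by Gram--Schmidt from a fixed countable subset of $\mD_a$, and $U$ follows by functional calculus. By uniqueness of the polar decomposition, translating the process translates the $u_i$. The Mecke formula now gives
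\begin{equation}
\frac a\pi=\E\sum_i|u_i(0)|^2=s\int\E|u_0(-y)|^2dy=s\,\E\,\Pi_\nu(0,0),
\end{equation}
where the last two expectations refer to the process with a point added at the origin.
\end{proof}

\subsection{From polynomials to band-limited functions}
The next lemma produces local functions inside the span of the first $xK$ Krylov vectors. The bandwidth must be sharp for the argument of section~\ref{sec:saturation} to close.

\begin{lemma}
\label{lem:poly}
Consider deterministic frequencies with $K^{-1}\sum_j\delta_{\omega_j}\to\sigma(\omega)d\omega$ weakly. Let $n/K\to x\in(0,1)$ and $\omega^N\to\omega\in(-2,2)$. For every $f\in\mD_{\pi\lambda_x(\omega)}$ and all large $N$ there are polynomials $p_N$ of degree less than $n$ such that $p_N(\omega^N+y/K)\to f(y)$ locally uniformly in $y\in\R$, and
\begin{equation}
|p_N(\omega_j)|\le\frac{C}{1+K^2(\omega_j-\omega^N)^2}\qquad\text{for all }j.
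\label{eq:decay}
\end{equation}
\end{lemma}

\begin{proof}
Let $\hat f$ be supported in $[-a,a]$ with $a<\pi\lambda_x(\omega)$. By monotone convergence there is $r$ with $\max(|\omega|,r(x))<r<2$ such that $\lambda=\E[A_R\mathbf 1_{R>r}]$ satisfies $\pi\lambda(\omega)>a$. The density $\lambda$ equals $\sigma$ outside $[-r,r]$ and has total mass $x'<x$. Put $\epsilon=(x-x')/3$ and $\delta=\epsilon/200$.

\textit{Step 1: a product of Chebyshev polynomials.} Take $r'>r$. Divide $(r,2]$ into finitely many intervals, with right endpoints $s_l$ and probabilities $\alpha_l$ under the law of $R$. Put
\begin{equation}
\lambda'=\sum_l\alpha_lA_{s_l},\qquad a_l=\frac{\alpha_l}{\sqrt{s_l^2-\omega^2}}.
\end{equation}
As the mesh tends to zero, $\lambda'\to\lambda$ weakly, $\sum_la_l\to\pi\lambda(\omega)$ and $\max_la_l\to0$. We choose first $r'$ close to $r$, then the mesh small, and then $N$ large. In particular we arrange that $\sum_la_l>a$ and $\max_la_l<\delta$.

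Let $\mathsf T_d(\cos\theta)=\cos d\theta$. For each choice of $k=(k_l)$ with $k_l\in\{0,1\}$, set
\begin{equation}
V_k(z)=\prod_l\mathsf T_{\lfloor\alpha_lK\rfloor+k_l}(z/s_l).
\end{equation}
Then $|V_k|\le1$ on $[-r,r]$, and the counting measure of its zeros $\zeta$, divided by $K$, tends to $\lambda'$.

\textit{Step 2: moving the outer zeros onto the frequencies.} Counting zeros with multiplicity, put
\begin{equation}
B_k(z)=\prod_{|\omega_j|>r}\frac{z-\omega_j}{\omega^N-\omega_j}\ \bigg/\prod_{|\zeta|>r'}\frac{z-\zeta}{\omega^N-\zeta}.
\end{equation}
The product $V_kB_k$ is a polynomial that vanishes at every frequency outside $[-r,r]$. Its degree divided by $K$ tends to $x'+\int_{|z|>r}\lambda-\int_{|z|>r'}\lambda'$, which our choices make less than $x'+\epsilon$.

For $z=\omega^N+u\in[-r,r]$ and $|t|>r$, Taylor's formula gives
\begin{equation}
\log\frac{z-t}{\omega^N-t}=\frac{u}{\omega^N-t}-u^2\varphi(t),\qquad\varphi(t)=\int_0^1\frac{(1-\theta)\,d\theta}{(\omega^N+\theta u-t)^2}\ge0.
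\end{equation}
Write the linear part of $K^{-1}\log B_k$ as $\kappa u$. The coefficient $\kappa$ tends to
\begin{equation}
\int_{|t|>r}\frac{\lambda(t)\,dt}{\omega-t}-\int_{|t|>r'}\frac{\lambda'(t)\,dt}{\omega-t},
\end{equation}
so our choices give $|\kappa|\le\delta$. In the quadratic part, the frequencies with $r<|\omega_j|\le r'$ contribute negatively and can be dropped from an upper bound. On $|t|\ge r'$ the functions $\varphi$ are bounded and Lipschitz, with constants depending only on $r'-r$. There the frequencies and the zeros have limiting densities $\lambda$ and $\lambda'$, which are weakly close once the mesh is small. Hence
\begin{equation}
0<B_k(\omega^N+u)\,e^{-K(\kappa u+\delta u^2)}\le1\qquad\text{for }\omega^N+u\in[-r,r].
\label{eq:B}
\end{equation}
For $u=y/K$ with $y$ bounded, $\varphi$ is bounded on all of $|t|>r$. The middle expression in~\eqref{eq:B} is then $1+O(1/K)$.

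\textit{Step 3: localizing.} For $g\in\mD_\delta$, the entire function $g(Ku)e^{-K(\kappa u+\delta u^2)}$ has modulus at most $Ce^{80\delta K}$ on the circle $|u|=8$. By Cauchy's estimates, its Taylor polynomial $G_k$ of degree $\lfloor\epsilon K\rfloor$ approximates it on $|u|\le4$ within $Ce^{80\delta K}2^{-\epsilon K}$. Set
\begin{equation}
p^{(k)}(z)=V_k(z)B_k(z)G_k(z-\omega^N).
\end{equation}
Its degree is at most $(x'+2\epsilon)K<n$. By~\eqref{eq:B}, $|V_kB_k|\le e^{20\delta K}$ on $[-r,r]$. The Taylor error thus contributes at most $Ce^{100\delta K}2^{-\epsilon K}=C(\sqrt e/2)^{\epsilon K}$ there, which is exponentially small. It follows from~\eqref{eq:B} and the decay of $g$ that $p^{(k)}$ obeys~\eqref{eq:decay}, and that for bounded $y$
\begin{equation}
p^{(k)}(\omega^N+y/K)=V_k(\omega^N+y/K)\,g(y)+o(1).
\end{equation}

\textit{Step 4: filling the band.} Write $\omega^N=s_l\cos\theta_l$ with $0<\theta_l<\pi$. At $\omega^N+y/K$, the $l$th factor of $V_k$ is
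\begin{equation}
\cos\big(\lfloor\alpha_lK\rfloor\theta_l+k_l\theta_l-a_ly\big)+o(1).
\end{equation}
Since $\sin\theta_l$ stays away from zero, each of $e^{\pm ia_ly}$ is a combination of these two cosines, $k_l=0,1$, with coefficients bounded in $N$. Bounded combinations of the $p^{(k)}$ therefore prove the lemma for every function $g(y)\exp(iy\sum_l\pm a_l)$, with any signs.

Changing the signs one at a time moves $\sum_l\pm a_l$ from below $-a$ to above $a$ in steps shorter than $2\delta$. A smooth partition of unity applied to $\hat f$ writes $f$ as a finite sum of such functions.
\end{proof}

\subsection{The saturation stage}
\label{sec:saturation}
\begin{proof}[Proof of theorem~\ref{thm:limit}(b) and (c)]
It is enough to treat deterministic sequences with $\Q_N\to\Q$, $\sup_N\Gamma_N<\infty$ and $\|\mL\|\le3$. Indeed, if convergence in probability failed, lemma~\ref{lem:poisson} would let us pick such a sequence of samples violating the conclusion. The bound on $\Gamma_N$ bounds $K^{-1}\sum_jw_j^2$, so $M\to\E_\Q w_0=1$.

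Fix $x\in(0,1)$ and let $n=\lceil xK\rceil$. Write a configuration drawn from $\Q_N$ as $(\omega^N,\{(y_i^N,w_i^N)\})$, labelled in increasing order with $y_0^N=0$. It determines $P_n$, which we extend by zero to $\ell^2(\mathbb Z)$. Put
\begin{equation}
S_N=\sum_i\frac{1+w_i^N}{1+(y_i^N)^2},\qquad\text{so that}\quad\E_{\Q_N}(1+w_0^N)S_N=\Gamma_N.
\label{eq:S}
\end{equation}
Pass to a subsequence and use the Skorokhod representation. We may then assume that, almost surely, $\omega^N\to\omega$, $(y_i^N,w_i^N)\to(y_i,w_i)$ for each $i$, and $S_N$ stays bounded. The limit has law $\Q$. Let $\Pi=\Pi_{\nu_x(\omega)}$, whose bandwidth is $\pi\nu_x\sigma=\pi\lambda_x(\omega)$.

For $f\in\mD_{\pi\lambda_x(\omega)}$, lemma~\ref{lem:poly} gives vectors in the range of $P_n$ that converge coordinatewise to $(\sqrt{w_i}f(y_i))_i$. By~\eqref{eq:decay}, their coordinates with $|y_i^N|>Y$ have total squared norm at most $CS_N/Y^2$. So they converge in norm. It follows that $P_nu\to u$ for all $u$ in the range of $\Pi$, and in particular for $u=\Pi e_0$.

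We now compare traces. We have $\E\|P_ne_0\|^2=K^{-1}\tr P_n=n/K$. By lemma~\ref{lem:density} and~\eqref{eq:nu}, $\E\|\Pi e_0\|^2=\int\sigma\nu_x=x$. Therefore
\begin{equation}
\E\|P_ne_0-\Pi e_0\|^2=\frac nK+x-2\operatorname{Re}\E\langle e_0,P_n\Pi e_0\rangle\ \longrightarrow\ x+x-2x=0.
\label{eq:local}
\end{equation}
Thus the band-limited functions account for the whole Krylov projection.

Since $w_0^N$ is bounded in $L^2$, equation~\eqref{eq:local} and lemma~\ref{lem:density} give
\begin{equation}
\frac1K\sum_jw_j\big(1-P_n(j,j)\big)\to\E_\Q\,w_0\big(1-\Pi(0,0)\big)=\int\sigma(\omega)\,h_{q_\omega}(\nu_x(\omega))\,d\omega.
\label{eq:tail}
\end{equation}
The limit does not depend on the subsequence. Integrating over $x$ in~\eqref{eq:K} proves (b).

For (c), take $T=K$ in~\eqref{eq:smear}. Its right side is $\E\langle P_ne_0,\zeta^N\rangle$, where $\zeta^N_i=(w_0^Nw_i^N)^{1/2}\gamma(y_i^N)$. The same tail estimate shows that $\zeta^N$ converges in norm almost surely. Also $\E\|\zeta^N\|^2\le C\Gamma_N$ by~\eqref{eq:S}, which gives uniform integrability. By~\eqref{eq:local}, the right side tends to $\E_\Q\sum_i\sqrt{w_0w_i}\,\Pi(0,i)\gamma(y_i)$. Separate the term $i=0$ and integrate over $x$. We find that $\int\chi(\tau)(c-\K(\tau K)/K)\,d\tau$ tends to the right side of~\eqref{eq:curve}.

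By~\eqref{eq:speed}, the functions $\K(\tau K)/K$ are $3$-Lipschitz, with values in $[0,1]$. Hence they converge locally uniformly to a Lipschitz function $\mC$ satisfying~\eqref{eq:curve}. By the Cauchy--Schwarz inequality and the Mecke formula, the right side of~\eqref{eq:curve} has modulus at most
\begin{equation}
\Big(\E_\Q\sum_{i\ne0}w_0w_i|\gamma(y_i)|^2\Big)^{1/2}=\|m\|_2\|\gamma\|_2=\sqrt{2\pi}\,\|m\|_2\|\chi\|_2.
\end{equation}
So $c-\mC$ is square integrable. Being Lipschitz, it tends to zero at infinity.
\end{proof}

\subsection{The linear stage}
\begin{proof}[Proof of theorem~\ref{thm:limit}(a)]
Put $T=t_N$ and $L=\sqrt{TK}$. As before, we may treat deterministic sequences with $\|m_N-m\|_2\to0$ and $\|\mL\|\le W_N$, where $W_N\to2$. Then $\mu_N\to m(\omega)d\omega$ weakly and $M\to1$.

Suppose that $|\Phi_N(\omega,y)|\le C/(1+y^2)$, and that $\Phi_N$ tends to a continuous $\Phi$ uniformly for bounded $y$. We claim that
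\begin{equation}
T\iint\Phi_N\big(\omega,T(\omega'-\omega)\big)\,d\mu_N(\omega)\,d\mu_N(\omega')\to\iint\Phi(\omega,y)\,m(\omega)^2\,d\omega\,dy.
\label{eq:pair}
\end{equation}
The density $m_N$ is obtained from $\mu_N$ by moving mass a distance at most $1/L\ll1/T$. So for any unit interval $I$, the set $\{T(\omega'-\omega)\in I\}$ has $\mu_N\otimes\mu_N$-mass at most $3\|m_N\|_2^2/T$. This controls large $y$, and allows us to replace $\Phi_N$ by $\Phi$ and $\mu_N$ by $m_N$. Since $m_N(\omega)m_N(\omega+y/T)\to m(\omega)^2$ in $L^1(d\omega)$, the claim follows.

Fix $x>0$ and let $n=\lceil xT\rceil$. The kernel $D(\omega_i,\omega_j)=KP_n(i,j)/\sqrt{w_iw_j}$ reproduces polynomials of degree less than $n$ in $L^2(\mu_N)$. Its squared norm in $L^2(\mu_N\otimes\mu_N)$ is $n$. Let $u(\omega)=\sqrt{4-\omega^2}$, take $g\in C_c((-2,2))$ with $0\le g\le1$, and compare $D$ with
\begin{equation}
\tilde D(\omega,\omega')=\frac{g(\omega)}{\pi u(\omega)m(\omega)}\Big(1+2\sum_{l=1}^{n-1}\mathsf T_l(\omega/W_N)\,\mathsf T_l(\omega'/W_N)\Big).
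\end{equation}
With $\omega=W_N\cos\theta$ and $\omega'=W_N\cos\theta'$, the bracket is the mean of $\sin((n-\frac12)\phi)/\sin(\phi/2)$ over the two values $\phi=\theta\pm\theta'$. Hence, for $\omega'=\omega+y/T\in[-W_N,W_N]$,
\begin{equation}
\frac{|\tilde D|}{T}\le\frac{C}{1+|y|},\qquad\frac{\tilde D}{T}\to\frac{g(\omega)}{m(\omega)}\,\frac{\sin(xy/u(\omega))}{\pi y},
\end{equation}
uniformly for bounded $y$. As $\tilde D$ is a polynomial of degree less than $n$ in $\omega'$, its inner product with $D$ is $\int\tilde D(\omega,\omega)\,d\mu_N$. Applying~\eqref{eq:pair} to $(\tilde D/T)^2$ and using $\int d\omega/(\pi u)=1$, we obtain
\begin{equation}
\frac1T\|D-\tilde D\|^2\to x-2x\int\frac{g}{\pi u}+x\int\frac{g^2}{\pi u}=x\int_{-2}^2\frac{(1-g)^2}{\pi u}\,d\omega.
\label{eq:HS}
\end{equation}

The right side of~\eqref{eq:smear} is $\iint D\,\gamma(T(\omega'-\omega))\,d\mu_N\,d\mu_N$. By~\eqref{eq:pair}, the factor $\gamma$ has norm $O(T^{-1/2})$. By~\eqref{eq:HS}, replacing $D$ with $\tilde D$ makes an error whose upper limit tends to zero as $g\uparrow1$. Applying~\eqref{eq:pair} to $\gamma\tilde D/T$ and letting $g\uparrow1$ gives
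\begin{equation}
\int\chi(\tau)\,\|(1-P_n)\psi(\tau T)\|^2d\tau\to\iint\chi(\tau)\,m(\omega)\,\mathbf 1_{|\tau|u(\omega)>x}\,d\omega\,d\tau.
\end{equation}
By~\eqref{eq:speed} the left side has modulus at most $C\min(1,x^{-2})$, so we may integrate over $x$. Thus $\K(\tau T)/T\to v|\tau|$ against every $\chi$. These functions are uniformly Lipschitz, so the convergence is pointwise. Take $\tau=1$.
\end{proof}

\section{The saturation value}
\label{sec:value}
\subsection{Dependence on the matrix elements}
Let $F=1$, which describes infinite temperature and matrix elements whose law does not depend on energy. Then $q_\omega$ is the law of $\xi$ for every $\omega$. For fixed $\rho$, write $c[\xi]$ for the integral in~\eqref{eq:c}.

\begin{theorem}
\label{thm:value}
Let $F=1$, and let $\xi$ and $\eta$ be independent positive variables of mean one.
\begin{itemize}
\item[(a)] If $\eta$ is not constant, then $c[\eta\xi]<c[\xi]$.
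\item[(b)] $c[\xi]\le1/2$, with equality if and only if $\xi$ is constant.
\item[(c)] If $\rho$ is the semicircle and $\xi$ is exponential, then $c_*=c[\xi]$ obeys~\eqref{eq:bounds}.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Multiply the weights $w_i$ by independent copies $\eta_i$ of $\eta$, and let $\Lambda'$ be the new infimum in~\eqref{eq:h}. It is an infimum of linear functions of the $\eta_i$ with $i\ne0$, so its average over them is at most $\Lambda$. The function $w\Lambda/(w+\Lambda)$ is increasing and concave in $\Lambda$. It is also concave in $w$, and strictly so when $\Lambda>0$. Jensen's inequality, applied twice, gives
\begin{equation}
\E\frac{\eta_0w_0\Lambda'}{\eta_0w_0+\Lambda'}\le\E\frac{\eta_0w_0\Lambda}{\eta_0w_0+\Lambda}\le\E\frac{w_0\Lambda}{w_0+\Lambda}.
\end{equation}
For $\nu<1$, lemma~\ref{lem:density} forces $\mathbb P(\Lambda>0)>0$, so the second inequality is strict. Since $\nu_x(\omega)<1$ on a set of positive measure, (a) follows.

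(b) For unit weights, lemma~\ref{lem:density} gives $h_q(\nu)=1-\nu$. By~\eqref{eq:nu}, $c[1]=\int_0^1(1-x)\,dx=1/2$. Now apply (a).

(c) Put $p=w_0/(w_0+\Lambda)$, $\Psi=\E\,p(1-p)$ and $h=h_q(\nu)=\E\,w_0(1-p)$. The weight $w_0$ is exponential and independent of $\Lambda$. Integration by parts gives $\E(w_0-1)p=\E\,w_0\,\partial p/\partial w_0=\Psi$. Since $\E p=\nu$,
\begin{equation}
h=1-\nu-\Psi.
\label{eq:hPsi}
\end{equation}
Jensen's inequality gives $\Psi\le\nu(1-\nu)$. Also $w_0(1-p)=\sqrt{w_0\Lambda}\sqrt{p(1-p)}$, so the Cauchy--Schwarz inequality and lemma~\ref{lem:density} give $h^2\le\Psi\,\E\Lambda\le\Psi/\nu$. Together,
\begin{equation}
h\ge(1-\nu)^2,\qquad \nu h^2\le\Psi\le\nu(1-\nu).
\label{eq:two}
\end{equation}
The first inequality yields $c_*\ge\int_0^1dx\int\sigma(1-\nu_x)^2d\omega\ge\int_0^1(1-x)^2dx=1/3$.

For the upper bound, note that $\sigma\le\int\rho^2=16/(3\pi^2)$, and that $\lambda_x(\omega)\ge x/(2\pi)$ for $|\omega|<r(x)$. So $\nu_x\ge\alpha x$ everywhere, with $\alpha=3\pi/32$. Let $d(x)=\int\sigma\Psi\,d\omega$, with $\Psi$ evaluated at $\nu_x(\omega)$. By~\eqref{eq:hPsi}, $\int\sigma h\,d\omega=1-x-d(x)$. By~\eqref{eq:two} and Jensen's inequality,
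\begin{equation}
d(x)\ge\alpha x\big(1-x-d(x)\big)^2\ge\alpha x(1-x)^2-\frac\alpha2\,d(x).
\end{equation}
Therefore
\begin{equation}
\frac12-c_*=\int_0^1d(x)\,dx\ge\frac{\alpha}{12+6\alpha}=\frac{\pi}{128+6\pi}.
\end{equation}
\end{proof}

\subsection{A fixed operator in GUE}
\label{sec:gue}
\begin{proof}[Proof of theorem~\ref{thm:gue}]
We first check (A1), using classical facts about GUE~\cite{Mehta,PS}. We have $\|H\|\to1$ in probability, and
\begin{equation}
\rho_k^N=\frac{(N-k)!}{N!}\det\big[G_N(E_i,E_j)\big],\qquad G_N(E,E')=\sqrt{2N}\sum_{l<N}\varphi_l(\sqrt{2N}E)\,\varphi_l(\sqrt{2N}E'),
\end{equation}
where the $\varphi_l$ are the Hermite functions. The function $G_N(E,E)/N$ is uniformly bounded, and tends to the semicircle locally uniformly in $(-1,1)$. The Christoffel--Darboux formula and the bound $|\varphi_l|\le\pi^{-1/4}$ give $|G_N(E,E')|\le C\sqrt N/|E-E'|$. Hadamard's inequality now bounds $\rho_k^N$, and at distinct points only the diagonal of the determinant survives. So (A1) holds.

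Next we check (A2). The eigenvectors $u_a$ are the columns of a Haar unitary matrix independent of the levels. Normalize $\tr O^2=1$ and let $o_k$ be the eigenvalues of $O$. Take $F\propto e^{-\beta(E+E')/2}$ and $\xi_{ab}=N^2|\langle u_a,Ou_b\rangle|^2$. Each $\xi_{ab}$ is a nonzero real analytic function on the unitary group, so it is almost surely positive.

Let $g$ be a standard complex Gaussian vector. Then $u=g/|g|$ is uniform on the sphere and independent of $|g|$. Since $O$ is traceless, in its eigenbasis
\begin{equation}
|g|^2\langle u,Ou\rangle=\sum_ko_k\big(|g_k|^2-1\big).
\end{equation}
The right side has bounded moments of all orders, hence so does $N\langle u,Ou\rangle$. By polarization, $\langle u_a,Ou_b\rangle$ for $a\ne b$ is a combination of four such quantities, with $u=(u_a+i^lu_b)/\sqrt2$. So all moments of $\xi_{ab}$ are bounded.

Generate finitely many $u_a$ by Gram--Schmidt from independent Gaussian vectors $g^a$. Then $\sqrt Nu_a=\sum_{b\le a}t_{ab}g^b$, with $t_{ab}\to\delta_{ab}$ in probability. Every $\langle g^a,Og^b\rangle$ has mean zero and variance one, so
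\begin{equation}
N\langle u_a,Ou_b\rangle-\langle g^a,Og^b\rangle\to0\quad\text{in probability}.
\end{equation}
The variables $|\langle g^a,Og^b\rangle|^2$ are independent for disjoint pairs $a\ne b$. Each is a standard exponential variable times an independent copy of
\begin{equation}
\eta_N=|Og|^2=\sum_ko_k^2|g_k|^2,\qquad\E\eta_N=1,\qquad\operatorname{Var}\eta_N=\sum_ko_k^4.
\end{equation}
By convexity, $\eta_N$ has bounded moments and $\E\eta_N^{-1/2}\le\sqrt\pi$. So every subsequence has a further subsequence on which $\eta_N$ tends in law to some $\eta>0$ of mean one. Along it, (A2) holds with $\xi$ equal to $\eta$ times an independent exponential variable.

At $\beta=0$, theorems~\ref{thm:limit} and~\ref{thm:value} show that the limit of $\Kbar/K$ along this subsequence is at most $c_*$, with equality exactly when $\eta=1$. Since $\|O\|^4\le\sum_ko_k^4\le\|O\|^2$, this happens along all such subsequences if and only if $O$ is spread out. This proves (a). For spread out $O$, (A2) holds along the whole sequence with exponential $\xi$, and (b) is theorem~\ref{thm:limit}. Independent levels satisfy (A1) with the same $\rho$ and leave (A2) unchanged, which proves (c).
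\end{proof}

\section{Remarks}
\label{sec:remarks}
\paragraph{Krylov complexity and the spectral form factor.} In GUE, the dip of the spectral form factor occurs at $t\sim\sqrt N$ and its plateau begins at $t\sim N$. Both times lie inside the range of theorem~\ref{thm:limit}(a), where $\K(t)=vt(1+o(1))$ with one velocity. The averaged moments of $O$ do encode the form factor, as noted in~\cite{Tang}. Any effect of these features on $\K(t)$ at those times is, however, subleading.

\paragraph{The late-time distribution on the chain.} In the setting of theorem~\ref{thm:value}(c), equation~\eqref{eq:tail} shows that the time-averaged probability of the first $xK$ sites tends to $x+d(x)$. By~\eqref{eq:two},
\begin{equation}
\int\lambda_x(1-\nu_x)^4d\omega\le d(x)\le x.
\end{equation}
As $x\to0$ we have $\lambda_x/x\to A_2$ and $\nu_x\to0$ pointwise, so Fatou's lemma gives $d(x)/x\to1$. The start of the chain therefore holds twice the probability that an even spread would give it.

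\paragraph{Time reversal and integrability.} The square of a real standard Gaussian is an exponential variable times the independent factor $2\cos^2\theta$, with $\theta$ uniform. By theorem~\ref{thm:value}(a), for $F=1$ real Gaussian matrix elements saturate strictly lower than complex ones. This agrees with the ordering observed in~\cite{RSSS3}. Further independent fluctuations of the variance of the elements lower the value again. This suggests that the suppression seen in integrable chains reflects the statistics of their matrix elements. We have not proved this for any chain.

\section{Conclusions}
\label{sec:conclusion}
Under assumptions (A1) and (A2), we have determined operator Krylov complexity at leading order throughout the linear stage, on the saturation scale $t\sim N^2$, and in the infinite-time average. The limits depend on the density of states and on the matrix elements, and are the same for Poisson, GUE and rigid spectra. In GUE at infinite temperature, spread out traceless operators saturate at $c_*K$ with $1/3\le c_*<0.479$, and no fixed traceless operator saturates higher at leading order.

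Several questions remain. We have no closed form for $c_*$ beyond~\eqref{eq:c}, and no rate of convergence, so level statistics may still matter at the sizes used in numerical work. We have not checked (A1) for the orthogonal and symplectic ensembles, nor either assumption for a local Hamiltonian. The proof in section~\ref{sec:saturation} uses only a bounded spectrum and conclusions (i) and (ii) of lemma~\ref{lem:poisson}. These concern a single weighted spectrum, and could be tested directly in other models.

\begin{thebibliography}{99}
\bibitem{Parker} D.~E.~Parker, X.~Cao, A.~Avdoshkin, T.~Scaffidi and E.~Altman, \emph{A universal operator growth hypothesis}, Phys. Rev. X 9 (2019) 041017.
\bibitem{Barbon} J.~L.~F.~Barb\'on, E.~Rabinovici, R.~Shir and R.~Sinha, \emph{On the evolution of operator complexity beyond scrambling}, JHEP 10 (2019) 264.
\bibitem{RSSS1} E.~Rabinovici, A.~S\'anchez-Garrido, R.~Shir and J.~Sonner, \emph{Operator complexity: a journey to the edge of Krylov space}, JHEP 06 (2021) 062.
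\bibitem{Kar} A.~Kar, L.~Lamprou, M.~Rozali and J.~Sully, \emph{Random matrix theory for complexity growth and black hole interiors}, JHEP 01 (2022) 016.
\bibitem{Tang} H.~Tang, \emph{Operator Krylov complexity in random matrix theory}, arXiv:2312.17416.
\bibitem{Das} J.~Das, S.~Das, J.~F.~Pedraza and L.-C.~Qu, \emph{Quantum chaos and late-time equipartition of symmetry-resolved Krylov complexity}, arXiv:2608.19346.
\bibitem{RSSS2} E.~Rabinovici, A.~S\'anchez-Garrido, R.~Shir and J.~Sonner, \emph{Krylov localization and suppression of complexity}, JHEP 03 (2022) 211.
\bibitem{RSSS3} E.~Rabinovici, A.~S\'anchez-Garrido, R.~Shir and J.~Sonner, \emph{Krylov complexity from integrability to chaos}, JHEP 07 (2022) 151.
\bibitem{Erdmenger} J.~Erdmenger, S.-K.~Jian and Z.-Y.~Xian, \emph{Universal chaotic dynamics from Krylov space}, JHEP 08 (2023) 176.
\bibitem{BMW} V.~Balasubramanian, J.~M.~Magan and Q.~Wu, \emph{Quantum chaos, integrability, and late times in the Krylov basis}, Phys. Rev. E 111 (2025) 014218.
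\bibitem{Alfinito} E.~Alfinito and M.~Beccaria, \emph{Higher-loop wormhole length in sine-dilaton gravity from DSSYK Krylov complexity}, arXiv:2606.20220.
\bibitem{Chakraborty} D.~Chakraborty, \emph{Krylov complexity from Loschmidt amplitude}, arXiv:2607.10921; \emph{Universality and emergent classicality in Krylov space}, arXiv:2611.03188.
\bibitem{Qu} L.-C.~Qu, \emph{A geodesic distance interpretation of Lanczos coefficients}, arXiv:2608.16982.
\bibitem{Naves} C.~B.~Naves, T.~Klein Kvorning and J.~Larson, \emph{The spectrum lies: level repulsion in open quantum systems lacks physical meaning}, arXiv:2604.00118.
\bibitem{Tkocz} T.~Tkocz, M.~Smaczy\'nski, M.~Ku\'s, O.~Zeitouni and K.~\.Zyczkowski, \emph{Tensor products of random unitary matrices}, arXiv:1203.3818.
\bibitem{Rakhmanov} E.~A.~Rakhmanov, \emph{Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable}, Sb. Math. 187 (1996) 1213.
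\bibitem{KVA} A.~B.~J.~Kuijlaars and W.~Van Assche, \emph{The asymptotic zero distribution of orthogonal polynomials with varying recurrence coefficients}, J. Approx. Theory 99 (1999) 167.
\bibitem{Loc} T.~Q.~Loc, \emph{Lanczos spectrum for random operator growth}, arXiv:2402.07980.
\bibitem{BKMM} J.~Baik, T.~Kriecherbauer, K.~T.-R.~McLaughlin and P.~D.~Miller, \emph{Discrete Orthogonal Polynomials: Asymptotics and Applications}, Princeton University Press (2007).
\bibitem{Lubinsky} D.~S.~Lubinsky, \emph{Universality limits for random matrices and de Branges spaces of entire functions}, J. Funct. Anal. 256 (2009) 3688.
\bibitem{ELS} B.~Eichinger, M.~Luki\'c and B.~Simanek, \emph{An approach to universality using Weyl $m$-functions}, arXiv:2108.01629.
\bibitem{Lucas} A.~Lucas and A.~Vikram, \emph{Non-perturbative saturation of Krylov complexity, and its implications in quantum gravity}, arXiv:2607.14220.
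\bibitem{Landau} H.~J.~Landau, \emph{Necessary density conditions for sampling and interpolation of certain entire functions}, Acta Math. 117 (1967) 37.
\bibitem{Luck} W.~L\"uck, \emph{$L^2$-Invariants: Theory and Applications to Geometry and $K$-Theory}, Springer (2002).
\bibitem{Last} G.~Last and M.~Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press (2017).
\bibitem{Mehta} M.~L.~Mehta, \emph{Random Matrices}, 3rd ed., Elsevier (2004).
\bibitem{PS} L.~Pastur and M.~Shcherbina, \emph{Eigenvalue Distribution of Large Random Matrices}, American Mathematical Society (2011).
\end{thebibliography}
\end{document}
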